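\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}
\title{A Square-Root Law for the Parameter Storage of Dithered ReduNets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
ReduNet and its variants AR-ReduNet and LA-ReduNet compute each layer from the class covariances of the training features. With $L$ layers, $k$ classes and dimension $n$, they hold $(k+1)Ln^2$ parameters. We show that, at finite precision, storage need not be linear in $L$. Suppose that the inputs have $b$ bits per coordinate, that the covariances are perturbed during training by Gaussian dither of spectral size about $\delta/n$, and that $L\ge b/\delta^2$. Then, for every training set and all hyperparameters, $O(kn^2\sqrt{Lb}/\delta)$ bits in expectation, together with a data-independent random string, generate a network with exactly the distribution of the dithered network trained on all samples. Encoding and decoding take polynomial time. If the covariances are stochastically rounded instead, the network is recovered bit for bit, without a random string, from $\tilde O(kn^2L^{2/3}(b/\delta^2)^{1/3}+L)$ bits in expectation. The first bound holds for every layer-wise rule driven by class covariances. For even $n$ it is optimal over this class up to a constant, unless $L$ is exponentially large. The exponent $1/2$ cannot be lowered for LA-ReduNet itself: in the plane, it needs $\Omega(\sqrt{L/\log L})$ bits with right-angle steps and a suitable threshold, and $\Omega(L^{1/3})$ bits with certain arbitrarily small steps.
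\end{abstract}
\end{frontmatter}

\section{Introduction}
White-box neural networks derive their layers from an explicit objective. A basic example is ReduNet \cite{chan}, which unfolds projected gradient ascent on the maximal coding rate reduction (MCR$^2$) objective \cite{yu}. Each layer consists of one expansion operator and $k$ compression operators. These are $n\times n$ matrices computed from the features that enter the layer. Test samples carry no labels, so their memberships are re-estimated at every layer, and the operators of all $L$ layers are needed at test time.

Work on this framework has followed two directions that are relevant here. The first studies the landscape of a regularized MCR$^2$ objective and the convergence of gradient methods on it \cite{wang24,wang26}. The second redesigns the layer. AR-ReduNet \cite{ar} uses an adaptive approximation of the rate-distortion function. LA-ReduNet, proposed by Huang, Yan, Dai and Tang \cite{la}, also moves each sample through a prescribed angle along a geodesic. Its purpose is to reduce storage, which is counted as $O(L(k+1)n^2)$, by reducing $L$. In the experiments of \cite{la}, about 35 layers replace about 1000.

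This raises a more basic question: \emph{must the storage of a forward-constructed network be proportional to its depth?} One can always keep the $m$ training samples and rebuild the network, but that cost grows with $m$. If each class is normalized as a whole in Frobenius norm, Wu et al.\ \cite{wu} showed that the covariances obey a closed recursion, so the first layer determines the others. The three networks above normalize each sample, and the recursion no longer closes. For them, we know of no earlier bound that is sublinear in $L$ and independent of $m$.

A count of bits requires a precision. We therefore let the covariances be dithered or rounded during the forward construction, at a level $\delta\in(0,1]$, and we take the inputs to have $b$ bits per coordinate. We obtain three results, each in the regime $L\ge b/\delta^2$.
\begin{enumerate}
\item With Gaussian dither and public randomness, $O(kn^2\sqrt{Lb}/\delta)$ bits suffice in expectation (Theorem \ref{thm:sqrt}). The decoded network has exactly the law of the dithered network trained on the full data. Its objective values and test accuracy therefore have the same law as well. No assumption is made on the training set, the step sizes or convergence. The adaptive regularizers and the discontinuous update of LA-ReduNet are covered.
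\item With stochastic rounding, the trained network has a lossless code of expected length $\tilde O(kn^2L^{2/3}(b/\delta^2)^{1/3}+L)$ that uses no public randomness (Theorem \ref{thm:round}). Here $\tilde O$ hides a factor $\log(2L)$.
\item For even $n$ and for $L$ below an exponential threshold, the first bound is optimal in $k,n,L,b$ and $\delta$ simultaneously among all rules driven by class covariances (Theorem \ref{thm:general}). For LA-ReduNet in the plane at one setting of its hyperparameters, the dependence on $L$ is optimal up to a logarithm. Polynomial growth in $L$ persists for certain arbitrarily small steps (Theorem \ref{thm:la}).
\end{enumerate}

The method is to store a small random subsample and use it only to \emph{predict} the next layer. A short correction turns the prediction into the true layer. The decoder is then exact at every layer, so there is no error for later layers to amplify. The network is also independent of the subsample, so the predictions do not deteriorate with depth.

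The ingredients have precedents. Approximating a mean by a random subsample is Maurey's method \cite{pisier}. Negrea et al.\ \cite{negrea} forecast noisy gradient iterates from part of the data in order to prove generalization bounds. Communicating a sample at a cost close to a relative entropy is known as channel simulation \cite{harsha,li}. Doing so in blocks of bounded divergence appears in the compression of interactive protocols \cite{barak} and of network weights \cite{havasi}. Our contribution is the storage law obtained by combining these ideas with forward construction, together with its converses.

Section \ref{sec:pre} describes the networks and the storage model. Section \ref{sec:code} constructs the codes, Section \ref{sec:conv} proves the converses, and Section \ref{sec:end} discusses the scope of the results.

\section{Preliminaries}\label{sec:pre}
We first recall the three networks and then define their finite-precision versions. The letters $c$ and $K$ denote positive constants whose values may change between occurrences. They are absolute unless stated otherwise.

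\subsection{MCR$^2$ Principle and the ReduNet Family}
Let $n\ge2$ and $b\ge1$ be integers. The inputs $\bm x_1,\dots,\bm x_m$ lie in a known alphabet $\mathcal X\subset\mathbb R^n\setminus\{\bm0\}$ with $|\mathcal X|\le2^{nb}$. Class $j\in\{1,\dots,k\}$ has index set $\mathcal I_j$ and size $m_j\ge1$. For features $\bm z_i\in\mathbb S^{n-1}$, put
\begin{align}
\bm\Sigma_j=\frac1{m_j}\sum_{i\in\mathcal I_j}\bm z_i\bm z_i^{\rm T},\qquad
\bm\Sigma=\sum_{j=1}^k\frac{m_j}{m}\bm\Sigma_j. \label{cov}
\end{align}
These matrices belong to the set $\mathcal D$ of positive semidefinite matrices of trace one. With $\epsilon\in(0,1)$ and $\gamma=n/\epsilon^2$, the objective is
\begin{align}
\Delta R=\frac12\log\det(\alpha\bm I+\gamma\bm\Sigma)-\sum_{j=1}^k\frac{m_j}{2m}\log\det(\alpha_j\bm I+\gamma\bm\Sigma_j),
\end{align}
and the parameters of a layer are
\begin{align}
\bm E=\frac\gamma m(\alpha\bm I+\gamma\bm\Sigma)^{-1},\qquad
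\bm C_j=\frac\gamma m(\alpha_j\bm I+\gamma\bm\Sigma_j)^{-1}. \label{ops}
\end{align}
ReduNet takes $\alpha=\alpha_j=1$. AR-ReduNet and LA-ReduNet recompute these numbers at each layer as the unique solutions in $[0,1]$ of
\begin{align}
\det(\alpha\bm I+n\bm\Sigma)=1,\qquad\det(\alpha_j\bm I+n\bm\Sigma_j)=1. \label{alpha}
\end{align}
Since $\gamma>n$, the inverses in \eqref{ops} exist for all covariances in $\mathcal D$.

The initial feature of $\bm x$ is $\bm x/\|\bm x\|_2$. For a training feature $\bm z$ of class $j$, let $\bm g=(\bm E-\bm C_j)\bm z$. ReduNet and AR-ReduNet replace $\bm z$ by the normalization of $\bm z+\eta\bm g$, with any fixed convention if this vector vanishes. LA-ReduNet uses the tangential part $\bm g_{\rm T}=\bm g-(\bm g^{\rm T}\bm z)\bm z$. It leaves $\bm z$ unchanged if $\|\bm g_{\rm T}\|_2\le\tau$, and otherwise applies
\begin{align}
\bm z\mapsto\cos\theta\,\bm z+\sin\theta\,\frac{\bm g_{\rm T}}{\|\bm g_{\rm T}\|_2},\qquad
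\tan\frac\theta2=t_0\Bigl(1+\beta\Bigl(1-\frac{|\bm g^{\rm T}\bm z|}{\|\bm g\|_2}\Bigr)\Bigr). \label{la}
\end{align}
For a test feature, $\bm C_j$ is replaced by $\sum_l\hat\pi_l\bm C_l$, where the estimated memberships $\hat\pi_l$ are proportional to $\exp(-\lambda\|\bm C_l\bm z\|_2)$.

\subsection{Forward Construction at Finite Precision}
Our upper bounds use only the following structure. A \emph{forward rule} consists of measurable maps $\Phi_{\ell,j}$ and $\Psi$. At layer $\ell$, an input $\bm x$ of class $j$ has the feature
\begin{align}
\Phi_{\ell,j}\bigl(\bm x;\Theta^{(1)},\dots,\Theta^{(\ell-1)}\bigr)\in\mathbb S^{n-1}, \label{rule}
\end{align}
where $\Theta^{(1)},\dots,\Theta^{(\ell-1)}$ are the parameters of the earlier layers. These features define covariances $\bm\Sigma_j^{(\ell)}$ by \eqref{cov}. The covariances are recorded at finite precision as $\bm Y_j^{(\ell)}$, and the new parameters are $\Theta^{(\ell)}=\Psi(\bm Y_1^{(\ell)},\dots,\bm Y_k^{(\ell)})$. The \emph{network} is $\Theta=(\Theta^{(1)},\dots,\Theta^{(L)})$. For the three ReduNet variants, $\Psi$ replaces each $\bm Y_j$ by its Frobenius projection $\widetilde{\bm\Sigma}_j$ onto $\mathcal D$ and returns the operators \eqref{ops} computed from these projections.

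Fix $\delta\in(0,1]$ and set $\sigma=\delta n^{-3/2}$. We identify a symmetric matrix with its $n(n+1)/2$ coordinates in the standard orthonormal basis for the Frobenius inner product. We consider two models of precision.
\begin{enumerate}
\item In the \emph{dithered} network, $\bm Y_j^{(\ell)}$ is obtained by adding independent $\mathcal N(0,\sigma^2)$ noise to each coordinate of $\bm\Sigma_j^{(\ell)}$.
\item In the \emph{rounded} network, layer $\ell$ draws one fresh uniform $u_\ell\in[0,1)$ and replaces each coordinate $\sigma a$ by $\sigma\lfloor a+u_\ell\rfloor$.
\end{enumerate}
The scaling makes $\delta$ the size of the dither relative to $1/n$, the mean eigenvalue of a covariance. Indeed, with probability at least $1-2kLe^{-n}$, the dither changes every matrix inverted in \eqref{ops} by at most $12\delta/\epsilon^2$ in spectral norm (Lemma \ref{lem:dither} in \ref{app:dither}).

A \emph{storage code} consists of an encoder and a decoder. Both know the rule, the alphabet, the hyperparameters and the class sizes. Both may read a public random string that is independent of the data. The encoder also sees the training set and may use private randomness. It outputs a word of a prefix-free binary code, from which the decoder produces a network. The code is \emph{exact} if, for every training set, this network has the law of the dithered network. Its \emph{cost} is the largest expected word length over all training sets with the given class sizes. Running times count real arithmetic, sampling, and evaluations of $\Phi_{\ell,j}$ and $\Psi$.

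\section{Storage Sublinear in the Depth}\label{sec:code}

\subsection{Layer Prediction Based on a Random Subsample}
List the coordinates of all matrices $\bm Y_j^{(\ell)}/\sigma$, layer by layer, as $y_1,\dots,y_T$, where $T=Lkn(n+1)/2$. Let $a_t$ be the corresponding coordinate of $\bm\Sigma_j^{(\ell)}/\sigma$. For a fixed training set, $a_t$ is a function of $y_{<t}=(y_1,\dots,y_{t-1})$.

Draw $N$ inputs from each class, uniformly and with replacement. This subsample occupies $kNnb$ bits. Let $\widehat{\bm\Sigma}_j^{(\ell)}$ be the covariance of its class-$j$ features \eqref{rule}, evaluated at the parameters of the \emph{full-data} network. Let $\hat a_t$ be the corresponding coordinate of $\widehat{\bm\Sigma}_j^{(\ell)}/\sigma$. Then $\hat a_t$ can be computed from the subsample and $y_{<t}$.

In both models of precision, the full-data network is independent of the subsample. Conditionally on that network, $\widehat{\bm\Sigma}_j^{(\ell)}$ is thus an average of $N$ independent matrices with mean $\bm\Sigma_j^{(\ell)}$ and Frobenius norm one. Its mean squared error is at most $1/N$, at any depth. Hence
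\begin{align}
\Ex\sum_{t=1}^T(a_t-\hat a_t)^2\le\frac{Lk}{N\sigma^2}=\frac{Lkn^3}{N\delta^2}. \label{pred}
\end{align}

\subsection{Exact Sequential Coding and the Square-Root Law}
The next proposition converts the prediction error into a code length. It charges much less than one bit for a well-predicted coordinate, and it allows later means to depend on earlier outputs.

\begin{proposition}\label{pro:sim}
Let $P$ be the law of a sequence $y_1,\dots,y_T$ in which $y_t$, given $y_{<t}$, is $\mathcal N(a_t(y_{<t}),1)$. Suppose that the encoder can evaluate the functions $a_t$ and $\hat a_t$, and that the decoder can evaluate $\hat a_t$. For every integer $s\ge2$, there is a prefix-free code with public randomness whose decoded output has law $P$ and whose expected length is at most
\begin{align}
K\Bigl(\Ex_P\sum_{t=1}^T(a_t-\hat a_t)^2+\frac Ts+\log s\Bigr). \label{simlen}
\end{align}
The decoder outputs $y_1,\dots,y_T$ in order and evaluates each $\hat a_t$ once. The encoder makes $O(s^5T)$ evaluations in expectation.
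\end{proposition}

The proof is given in \ref{app:sim}. Balancing \eqref{simlen} against the size of the subsample gives the main result.

\begin{theorem}\label{thm:sqrt}
For every forward rule, all class sizes and every depth $L$, the dithered network has an exact storage code of cost at most
\begin{align}
K\,\frac{kn^2\sqrt{Lb}}{\delta}+knb. \label{main}
\end{align}
The expected encoding time is polynomial in $m,n,k,b,L$ and $1/\delta$. Up to a constant factor, decoding costs one forward construction on $N=\lceil n\sqrt{L/b}/\delta\rceil$ samples per class, in addition to reading the word. In particular, this holds for ReduNet, AR-ReduNet and LA-ReduNet with any hyperparameters.
\end{theorem}

\begin{proof}
The encoder draws the subsample and writes it down. It then applies Proposition \ref{pro:sim} to the functions $a_t$ and $\hat a_t$ above, with $s=\max\{2,\lceil\delta\sqrt{L/b}\,\rceil\}$. For every value of the subsample, the decoded sequence has the law of the dithered full-data sequence. Applying $\Psi$ layer by layer therefore gives an exact code.

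The subsample takes
\begin{align}
kNnb\le\frac{kn^2\sqrt{Lb}}{\delta}+knb
\end{align}
bits. After averaging over the subsample, \eqref{pred} bounds the first term in \eqref{simlen} by
\begin{align}
\frac{Lkn^3}{N\delta^2}\le\frac{kn^2\sqrt{Lb}}{\delta}.
\end{align}
Since $T\le Lkn^2$, the term $T/s$ obeys the same bound. Finally, $\log s\le K\sqrt L$. Summing the contributions proves \eqref{main}. The running times follow from the evaluation counts in Proposition \ref{pro:sim}.
\end{proof}

For $L\ge b/\delta^2$, the second term in \eqref{main} is absorbed by the first. The code then spends $O(\sqrt{b/L}/\delta)$ bits per network parameter, which tends to zero with the depth, uniformly in $m$.

\subsection{Lossless Storage of Rounded Networks}
Theorem \ref{thm:sqrt} generates the dither and the code together. A rounded network can instead be compressed after it has been trained, and its decoder is deterministic.

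\begin{theorem}\label{thm:round}
Let $L\ge b/\delta^2$. For every forward rule and every training set, the rounded network can be recovered without error, and without public randomness, from a word of expected length at most
\begin{align}
K\Bigl(kn^2L^{2/3}\bigl(b/\delta^2\bigr)^{1/3}+L\Bigr)\log(2L).
\end{align}
Given the rounded covariances and the numbers $u_\ell$ used in training, encoding and decoding each take one forward pass over a subsample.
\end{theorem}

\begin{proof}
Let $s=1+\lceil(\delta^2L/b)^{1/3}\rceil$ and $N=\lceil ns^2/\delta^2\rceil$. We store the subsample, the numbers $\hat u_\ell=\lfloor su_\ell\rfloor/s$, and the integers
\begin{align}
e_t=y_t-\lfloor\hat a_t+\hat u_\ell\rfloor,
\end{align}
where $\ell$ is the layer of coordinate $t$. The decoder recovers $y_1,\dots,y_T$ by induction on $t$.

Given the subsample and the earlier layers, $a_t$ and $\hat a_t$ are fixed and $u_\ell$ is uniform. For all real $a,a'$ we have $\Ex|\lfloor a+u_\ell\rfloor-\lfloor a'+u_\ell\rfloor|=|a-a'|$. Together with $u_\ell-1/s\le\hat u_\ell\le u_\ell$, this gives $\Ex|e_t|\le\Ex|a_t-\hat a_t|+1/s$. The right-hand side of \eqref{pred} is at most $2T/s^2$. By the Cauchy--Schwarz inequality, $\Ex\sum_t|e_t|\le3T/s$.

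Split the coordinates into consecutive groups of at most $s$. In each group, list the unit corrections, each by a continuation bit, a sign and a position, and end with a stop bit. This takes at most $\lceil T/s\rceil+(2+\lceil\log_2s\rceil)\sum_t|e_t|$ bits. The total expected length is at most
\begin{align}
K\Bigl(\frac{kn^2bs^2}{\delta^2}+\frac{Lkn^2\log s}{s}+L\log s\Bigr),
\end{align}
and the choice of $s$ gives the claim.
\end{proof}

\subsection{Architecture of the Stored Network}
Both decoders produce the layers in the order in which testing uses them. For the three ReduNet variants, the full list of operators therefore never has to be held in memory. Algorithm \ref{alg:test} keeps only the code word, one layer, and the current features of the subsample and of the test batch. The work of regenerating the layers is shared by the whole batch.

\begin{algorithm}[t]
\caption{Testing from the stored word}\label{alg:test}
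\begin{algorithmic}[1]
\STATE Read the subsample. Normalize it and the test inputs.
\FOR{$\ell=1$ to $L$}
\STATE Compute $\widehat{\bm\Sigma}_1^{(\ell)},\dots,\widehat{\bm\Sigma}_k^{(\ell)}$ from the subsample features.
\STATE Decode $\bm Y_1^{(\ell)},\dots,\bm Y_k^{(\ell)}$ from these predictions and the word.
\STATE Compute $\bm E,\bm C_1,\dots,\bm C_k$ by applying $\Psi$.
\STATE Update the subsample with its labels and the test features with their estimated memberships. Discard the operators.
\ENDFOR
\RETURN the test features.
\end{algorithmic}
\end{algorithm}

\section{Converse Results}\label{sec:conv}
We now show that the growth in Theorem \ref{thm:sqrt} is necessary. For two training sets $X,X'$, let $P_X,P_{X'}$ be the laws of their dithered networks, and let
\begin{align}
\rho(X,X')=\int\sqrt{\mathrm dP_X\,\mathrm dP_{X'}}
\end{align}
be their affinity. The following form of the cutoff-rate bound \cite{gallager} is proved in \ref{app:cut}.

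\begin{proposition}\label{pro:cut}
Let $X,X'$ be independent uniform draws from a finite family of training sets with the same class sizes. Then every exact storage code has cost at least $-\log_2\Ex\,\rho(X,X')$.
\end{proposition}

\subsection{Optimality over Forward Rules}

\begin{theorem}\label{thm:general}
Let $n$ be even, $L\ge b/\delta^2$ and $2n\sqrt{L/b}/\delta\le2^{nb/2}$. There are a forward rule, an alphabet and class sizes for which every exact storage code has cost at least $c\,kn^2\sqrt{Lb}/\delta$.
\end{theorem}

\begin{proof}
Put $d=n/2$, $S=2^{db}$ and $R=\lceil3\sqrt{L/b}/\delta\rceil$. The assumptions give
\begin{align}
3/\delta^2\le R\le4\sqrt{L/b}/\delta,\qquad dR\le2^{db}. \label{R}
\end{align}
We may thus index the alphabet by triples $(a,i,w)$ with $1\le a\le d$, $1\le i\le R$ and $1\le w\le S$. Class $j$ contains one input $(a,i,w_{j,a,i})$ for each pair $(a,i)$. The family consists of all choices of the $kdR$ symbols $w_{j,a,i}$.

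Let $\Psi$ be the identity. Choose independent uniform vectors $\bm h_{\ell,j}(a,i,w)\in\{\pm1\}^d$ and set
\begin{align}
\Phi_{\ell,j}(a,i,w)=\frac1{\sqrt2}\Bigl(\bm e_a,\ \frac{\bm h_{\ell,j}(a,i,w)}{\sqrt d}\Bigr)\in\mathbb S^{n-1},
\end{align}
where $\bm e_a$ is the $a$-th standard basis vector of $\mathbb R^d$. The features do not depend on earlier layers, so $P_X$ is Gaussian, and
\begin{align}
\rho(X,X')=\exp\Bigl(-\frac1{8\sigma^2}\sum_{\ell,j}\bigl\|\bm\Sigma_j^{(\ell)}(X)-\bm\Sigma_j^{(\ell)}(X')\bigr\|_F^2\Bigr).
\end{align}

Fix $(j,a)$, and suppose that $X$ and $X'$ differ in $r$ of the $R$ corresponding symbols. For each $\ell$ and $1\le g\le d$, entry $(a,d+g)$ of the covariance difference is $\Xi/(2Rd^{3/2})$, where $\Xi$ is a sum of $2r$ independent signs. Since $8\sigma^2=\delta^2/d^3$, this entry and its transpose contribute the factor $e^{-\kappa\Xi^2}$, with $\kappa=1/(2R^2\delta^2)$. By \eqref{R}, $r\kappa\le1/6$. Using $\Ex\,\Xi^2=2r$ and $\Ex\,\Xi^4\le12r^2$, we obtain
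\begin{align}
\Ex\,e^{-\kappa\Xi^2}\le1-2r\kappa+6r^2\kappa^2\le e^{-r\kappa}.
\end{align}
The sums $\Xi$ are independent over $(\ell,j,a,g)$, and $\kappa dL\ge db/32$ by \eqref{R}. Each differing symbol therefore contributes a factor of at most $e^{-db/32}$. Averaging over the signs and over $X,X'$ gives
\begin{align}
\Ex\,\rho(X,X')\le\Bigl(2^{-db}+(1-2^{-db})e^{-db/32}\Bigr)^{kdR}\le e^{-c\,kd^2Rb}.
\end{align}
Some fixed choice of the signs satisfies this bound. Proposition \ref{pro:cut} and $R\ge3\sqrt{L/b}/\delta$ complete the proof.
\end{proof}

\subsection{Optimality of the Depth Exponent for LA-ReduNet}
The rule in Theorem \ref{thm:general} is artificial, and one might hope that the actual update \eqref{la} admits storage bounded in $L$. It does not, even in the plane. There, with $\beta=0$, every sample that moves is rotated by the same angle. Fine information about the inputs then survives all layers and continues to affect the operators.

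\begin{proposition}\label{pro:plane}
Consider dithered LA-ReduNet with $n=k=2$ and $\beta=0$. In each case below, for every even $J\ge2$, there is a family of training sets $X_v$, $v\in\{\pm1\}^J$, with the following properties. They have the same class sizes $m_1=m_2$ and use an alphabet of at most $2J+2$ points. If $v$ and $v'$ differ in $h$ positions, then:
\begin{enumerate}
\item[(a)] for $t_0=1$, $\tau=1/(2m)$ and $cL\ge J^2\ln J$,
\[\rho(X_v,X_{v'})\le\exp\bigl(-cLh/(J^2\ln J)\bigr);\]
\item[(b)] for $t_0=\tan(\pi/(2q))$ with an integer $q\ge3$, $\tau=0$ and $L\ge2$,
\[\rho(X_v,X_{v'})\le\exp\bigl(-cLh/J^3\bigr).\]
\end{enumerate}
Here $c>0$ depends only on $\epsilon$, $\delta$ and, in case (b), $q$.
\end{proposition}

The proof is given in \ref{app:plane} and \ref{app:planeproof}.

\begin{theorem}\label{thm:la}
Consider dithered LA-ReduNet with $n=k=2$, $\beta=0$, and fixed $\epsilon$ and $\delta$. For every sufficiently large $L$, there are an alphabet of at most $L$ points and balanced class sizes for which every exact storage code has cost at least
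\begin{enumerate}
\item[(a)] $c\sqrt{L/\ln L}$, if $t_0=1$ and $\tau=1/(2m)$;
\item[(b)] $cL^{1/3}$, if $t_0=\tan(\pi/(2q))$ for a fixed integer $q\ge3$ and $\tau=0$.
\end{enumerate}
The constant $c>0$ depends only on $\epsilon$, $\delta$ and, in case (b), $q$.
\end{theorem}

\begin{proof}
In Proposition \ref{pro:plane}, take the largest even $J$ with $J^2\ln J\le cL$ in case (a), or with $J^3\le cL$ in case (b). Then $\rho(X_v,X_{v'})\le e^{-h}$. For independent uniform $v,v'$, it follows that
\begin{align}
\Ex\,\rho(X_v,X_{v'})\le\Bigl(\frac{1+e^{-1}}2\Bigr)^J\le2^{-J/2}.
\end{align}
By Proposition \ref{pro:cut}, the cost is at least $J/2$.
\end{proof}

For these alphabets $b=O(\log L)$, so Theorem \ref{thm:sqrt} gives cost $O(\sqrt{L\log L})$. Case (a) matches this up to a factor $\log L$.

\section{Conclusions and Discussions}\label{sec:end}
At fixed precision, the worst-case storage of a dithered forward-constructed network grows as the square root of its depth over the range of Theorem \ref{thm:general}. The upper bound is attained in polynomial time and preserves the law of the entire network. LA-ReduNet itself attains the exponent $1/2$ at one setting of its hyperparameters.

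The scope of these results is limited in three ways. First, dither or rounding is applied during training, and we do not claim that the resulting network stays close to the one trained in exact arithmetic. Second, the saving is asymptotic. Theorem \ref{thm:sqrt} improves on storing the operators when $L\gg b/\delta^2$, and on storing the data when $m\gg kn\sqrt{L/b}/\delta$. We claim no saving at the experimental sizes of \cite{la}, and regenerating the layers adds computation at test time. Third, the converse that is sharp in all parameters uses an artificial rule. We do not determine the exponent for LA-ReduNet with small steps. In the planar setting of Theorem \ref{thm:la}(b), it lies between $1/3$ and $1/2$.

\appendix
\section*{Appendices}
\ref{app:dither} bounds the effect of the dither on one layer. \ref{app:sim} and \ref{app:cut} prove Propositions \ref{pro:sim} and \ref{pro:cut}. \ref{app:plane} contains the lemmas used in \ref{app:planeproof} to prove Proposition \ref{pro:plane}.

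\section{Spectral Size of the Dither}\label{app:dither}

\begin{lemma}\label{lem:dither}
For each of the three dithered variants, with probability at least $1-2kLe^{-n}$, we have $\|\widetilde{\bm\Sigma}_j^{(\ell)}-\bm\Sigma_j^{(\ell)}\|_2\le6\delta/n$ for all $\ell$ and $j$. On this event, replacing the $\bm\Sigma_j^{(\ell)}$ by the $\widetilde{\bm\Sigma}_j^{(\ell)}$ changes each matrix inverted in \eqref{ops} by at most $12\delta/\epsilon^2$ in spectral norm.
\end{lemma}

\begin{proof}
Write $\bm Y_j=\bm\Sigma_j+\sigma\bm W$. The standard Gaussian bound \cite{davidson} is $\Pr(\|\bm W\|_2>\sqrt{2n}+x)\le2e^{-x^2/2}$ for $x\ge0$. Hence $\|\sigma\bm W\|_2\le r:=3\delta/n$, except with probability $2e^{-n}$.

The projection onto $\mathcal D$ replaces each eigenvalue $y$ of $\bm Y_j$ by $\max(y-y_0,0)$, where $y_0$ makes the trace one. Weyl's inequality gives $|y_0|\le r$ and $y\ge-r$. Each eigenvalue therefore moves by at most $r$, and a union bound proves the first claim.

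Let $\alpha,\alpha'$ solve \eqref{alpha} for $\bm\Sigma,\bm\Sigma'\in\mathcal D$. If $\alpha-\alpha'>n\|\bm\Sigma-\bm\Sigma'\|_2$, then $\alpha\bm I+n\bm\Sigma\succ\alpha'\bm I+n\bm\Sigma'\succ0$. This is impossible because both determinants equal one. By symmetry,
\begin{align}
|\alpha-\alpha'|\le n\|\bm\Sigma-\bm\Sigma'\|_2. \label{alip}
\end{align}
Each inverted matrix thus changes by at most $6\delta+6\delta/\epsilon^2\le12\delta/\epsilon^2$.
\end{proof}

\section{Proof of Proposition \ref{pro:sim}}\label{app:sim}
Let $f_1$ and $f_2$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(0,2)$, and put $f=(1-1/s)f_1+f_2/s$. For every real $\mu$,
\begin{align}
\sup_x\frac{f_1(x-\mu)}{f(x)}\le\sqrt2\,s\,e^{\mu^2/2},\qquad
\KL\bigl(f_1(\cdot-\mu)\,\|\,f\bigr)\le\frac{\mu^2}2+\frac2s. \label{ref}
\end{align}
The first bound follows from $f\ge f_2/s$, and the second from $f\ge(1-1/s)f_1$. Write $\mu_t=a_t-\hat a_t$.

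\emph{Blocks.} The sequence is generated in consecutive blocks. Suppose that $y_1,\dots,y_{t_1-1}$ have been generated. Let $u$ be an integer nearest to $\mu_{t_1}$. Put $u_{t_1}=u$ and $u_t=0$ for $t>t_1$. A \emph{candidate} continuation is defined recursively by
\begin{align}
y_t=\hat a_t(y_{<t})+u_t+\zeta_t,\qquad t\ge t_1, \label{cand}
\end{align}
where the $\zeta_t$ are independent with density $f$. The public string supplies independent copies of these variables for every block and every candidate number. Along a candidate, the encoder computes the likelihood ratio of $P$ to the candidate law,
\begin{align}
W_t=\prod_{t'=t_1}^t\frac{f_1(y_{t'}-a_{t'})}{f(y_{t'}-\hat a_{t'}-u_{t'})}.
\end{align}
It stops at the first $t\ge t_1$ at which one of the following holds:
\[
\text{(i) }t=T;\qquad\text{(ii) }t-t_1+1=s^2;\qquad\text{(iii) }\mu_{t+1}^2>\ln s;\qquad\text{(iv) }W_t\ge s.
\]
This is a bounded stopping time, because $\mu_{t+1}$ is a function of $y_1,\dots,y_t$. Let $W$ be the ratio at this time.

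Every coordinate in the block satisfies $(\mu_t-u_t)^2\le\ln s$. For the first coordinate this holds because $1/4<\ln2$, and for the others it holds by (iii). By \eqref{ref}, the last factor of $W$ is at most $\sqrt2\,s^{3/2}\le s^2$. By (iv), the product of the earlier factors is less than $s$. Hence $W\le s^3$.

\emph{Exactness.} The encoder examines candidates in turn and accepts each with probability $W/s^3$. Under the candidate law, $W$ has mean one. The number of the first accepted candidate is therefore geometric with mean $s^3$. The accepted block has the conditional law under $P$, given the past, of the continuation up to the stopping time. By induction over the blocks, the whole sequence has law $P$.

The encoder writes $u$, the candidate number and the block length. It uses a self-delimiting code with $O(\log(2+|x|))$ bits for an integer $x$. The decoder then reproduces the block from \eqref{cand}. There are at most $T$ blocks, each with $s^3$ candidates on average, and each candidate has length at most $s^2$. This gives the evaluation counts.

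\emph{Length.} If $u\ne0$, then $|\mu_{t_1}|\ge1/2$ and $|u|\le2|\mu_{t_1}|\le4\mu_{t_1}^2$. By Jensen's inequality, the expected cost of a block given the past is thus at most $K(\ln s+\mu_{t_1}^2)$. Put $\mathcal E=\Ex_P\sum_t\mu_t^2$, and let $B$ be the number of blocks. The expected length is at most $K(\Ex B\,\ln s+\mathcal E)$.

One block ends by (i), and at most $T/s^2$ end by (ii). In expectation, at most $\mathcal E/\ln s$ end by (iii). To count those ending by (iv), let $H(w)=\ln w-1+1/w$. This function is nonnegative, and $H(w)\ge\frac14\ln s$ for $w\ge s\ge2$. Condition on the past at the start of a block. The two laws are equivalent, so $\Ex_P[1/W]=1$. By the chain rule for relative entropy and \eqref{ref},
\begin{align}
\frac{\ln s}4\,P(W\ge s)\le\Ex_PH(W)=\Ex_P\ln W\le\Ex_P\sum_{t\text{ in the block}}\Bigl(\frac{\mu_t^2}2+\frac2s\Bigr),
\end{align}
where we used $|\mu_t-u_t|\le|\mu_t|$. Summing over the blocks shows that at most $(2\mathcal E+8T/s)/\ln s$ blocks end by (iv) in expectation. Altogether,
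\begin{align}
\Ex B\,\ln s\le\ln s+\frac{T\ln s}{s^2}+3\mathcal E+\frac{8T}s,
\end{align}
which proves \eqref{simlen}.\qed

\section{Proof of Proposition \ref{pro:cut}}\label{app:cut}
Let $U$ be the public string and $V$ the code word for $X$. The word is prefix-free, $U$ is independent of $X$, and $\Theta$ is a function of $(V,U)$. Hence, in bits,
\begin{align}
\Ex|V|\ge H(V\mid U)\ge I(X;V,U)\ge I(X;\Theta).
\end{align}
Let $p_X$ be the density of $P_X$ with respect to a common measure. The true posterior of $X$ given $\Theta$ has no larger cross-entropy than the distribution proportional to $\sqrt{p_X(\Theta)}$. This fact and Jensen's inequality give
\begin{align}
I(X;\Theta)\ge\Ex\log_2\frac{\sqrt{p_X(\Theta)}}{\Ex_{X'}\sqrt{p_{X'}(\Theta)}}
\ge-\log_2\Ex\sqrt{\frac{p_{X'}(\Theta)}{p_X(\Theta)}}=-\log_2\Ex\,\rho(X,X').
\end{align}
The cost is at least the average length $\Ex|V|$.\qed

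\section{Dithered LA-ReduNet in the Plane}\label{app:plane}
From now on, $n=k=2$, $m_1=m_2$ and $\beta=0$. Constants may depend on $\epsilon$, $\delta$ and $q$.

The update \eqref{la} is odd in $\bm z$, so we represent $\bm z=\pm(\cos\frac\phi2,\sin\frac\phi2)$ by the complex number $e^{\im\phi}$. Put
\[
\bm R(\phi)=\begin{pmatrix}\cos\phi&\sin\phi\\ \sin\phi&-\cos\phi\end{pmatrix}.
\]
Then $\bm z\bm z^{\rm T}=\frac12(\bm I+\bm R(\phi))$. Thus $\bm\Sigma_j$ is represented by the class mean $r_j$ of $e^{\im\phi}$, and $\mathcal D$ by the closed unit disc. The matrix $\widetilde{\bm\Sigma}_j$ is represented by a point $\tilde r_j$, obtained by adding $\mathcal N(0,2\sigma^2)$ noise to both real coordinates of $r_j$ and projecting onto the disc. The traceless part of $\bm C_j^{-1}$ determines $\tilde r_j$. We may therefore identify the parameters of a layer with $(\tilde r_1,\tilde r_2)$.

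\begin{lemma}\label{lem:update}
Write the traceless part of $\bm E-\bm C_j$ as $A_j\bm R(\psi_j)$ with $A_j\ge0$, and let $\theta=2\arctan t_0$.
\begin{enumerate}
\item[(i)] A sample of class $j$ moves if and only if $A_j|\sin(\psi_j-\phi)|>\tau$. In that case $\phi\mapsto\phi+2\theta\sgn\sin(\psi_j-\phi)$.
\item[(ii)] The quantity $mA_1$ is a continuous function of $(\tilde r_1,\tilde r_2)$ that does not depend on $m$. A common rotation of $\tilde r_1,\tilde r_2$ fixes $A_1$ and adds the same angle to $\psi_1$.
\item[(iii)] The set $\mathcal O=\{|\tilde r_1|<1,\ |\tilde r_2|<1,\ 1<mA_1<3/2\}$ is nonempty, open and rotation invariant.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\bm z=(\cos\frac\phi2,\sin\frac\phi2)$, direct calculation gives
\[
\bm g_{\rm T}=A_j\sin(\psi_j-\phi)\bigl(-\sin\tfrac\phi2,\cos\tfrac\phi2\bigr),
\]
which proves (i). Part (ii) follows from \eqref{ops}, \eqref{alip} and orthogonal equivariance.

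For (iii), consider $(\tilde r_1,\tilde r_2)=(x,-x)$ with $0\le x\le1$. On this segment $\bm E$ is scalar. At $x=0$ we have $A_1=0$. At $x=1$ we have $\alpha_1=\sqrt2-1$, and $\gamma>2$ gives
\[
mA_1=\frac\gamma2\Bigl(\frac1{\alpha_1}-\frac1{\alpha_1+\gamma}\Bigr)>2.
\]
By continuity, some $x\in(0,1)$ gives a point of $\mathcal O$. Openness and invariance follow from (ii).
\end{proof}

Consider two training sets that agree on class 2. Given the same earlier parameters, let $r_1^{(\ell)},r_1'^{(\ell)}$ be their class-1 means at layer $\ell$. Let $p_\ell,p'_\ell$ be the conditional densities of $\Theta^{(\ell)}$ with respect to a common measure. Put $\rho_\ell=\int\sqrt{p_\ell p'_\ell}$, and let $G$ be the law of the process with conditional densities $g_\ell=\sqrt{p_\ell p'_\ell}/\rho_\ell$. Multiplying the densities gives
\begin{align}
\rho(X,X')=\Ex_G\prod_{\ell=1}^L\rho_\ell. \label{chain}
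\end{align}
Let $Q$ be the law under which the layers are independent and are generated with $r_1=r_2=0$. Let $Q_1$ be the law of one such layer.

\begin{lemma}\label{lem:step}
There is $c_0>0$ such that, for every history:
\begin{enumerate}
\item[(i)] $\rho_\ell\le1-c_0|r_1^{(\ell)}-r_1'^{(\ell)}|^2$;
\item[(ii)] on $\mathcal O$, the law $g_\ell$ dominates $c_0$ times Lebesgue measure;
\item[(iii)] if $r_2^{(\ell)}=0$, then $\KL(Q_1\|g_\ell)\le(|r_1^{(\ell)}|^2+|r_1'^{(\ell)}|^2)/(8\sigma^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the open disc, $\tilde r_j$ has the Gaussian density centered at $r_j$. These densities are uniformly bounded below, and $\rho_\ell\le1$, which proves (ii).

The map from $r_1$ to the square root of this restricted density, viewed in $L^2$, is smooth and injective, and its derivative is injective. It is therefore bi-Lipschitz on the closed disc. The class-2 factors of $p_\ell$ and $p'_\ell$ coincide, and $1-\rho_\ell=\frac12\int(\sqrt{p_\ell}-\sqrt{p'_\ell})^2$. This proves (i).

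Finally,
\[
\KL(Q_1\|g_\ell)=\tfrac12\KL(Q_1\|p_\ell)+\tfrac12\KL(Q_1\|p'_\ell)+\ln\rho_\ell.
\]
Projection cannot increase relative entropy, so $\KL(Q_1\|p_\ell)\le|r_1^{(\ell)}|^2/(4\sigma^2)$, and likewise for $p'_\ell$. This proves (iii).
\end{proof}

\section{Proof of Proposition \ref{pro:plane}}\label{app:planeproof}
We may assume $h\ge1$.

\subsection*{Case (a)}
Here $\theta=\pi/2$. By Lemma \ref{lem:update}(i), a layer either fixes $e^{\im\phi}$ or negates it, and its decision depends only on the class and on $\phi$ modulo $\pi$. In particular, a pair of samples $\{1,-1\}$ in one class contributes zero to the class mean at every layer.

Let $w=2\lceil K_1J\ln J\rceil$, and let $M$ be the least even integer with $M\ge K_2J\sqrt{\ln J}$. The constants $K_1$ and $K_2\ge2$ will be chosen in this order. Each class has $M$ samples. Class 1 of $X_v$ contains the points $v_ie^{\im\phi_i}$, where $\phi_i=\pi i/(12J)$ and $1\le i\le J$. All other samples of both classes form pairs $\{1,-1\}$. Then
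\begin{align}
r_2^{(\ell)}=0,\qquad r_1^{(\ell)}=\frac1M\sum_{i=1}^Jv_i\chi_i^{(\ell)}e^{\im\phi_i}, \label{signs}
\end{align}
where the signs $\chi_i^{(\ell)}$ are functions of the earlier parameters, and these functions do not depend on $v$.

\emph{Mixing under $Q$.} Under $Q$, a layer lies in $\mathcal O$ with a constant probability $p_0>0$. In that event $\tau/A_1\in(1/3,1/2)$. The class-1 angles that do not move then form an arc of $\mathbb R/\pi\mathbb Z$ whose length lies in $(\pi/6,\pi/3)$. Given its length, its center is uniform, by Lemma \ref{lem:update}(ii).

Let $S\subset\{1,\dots,J\}$ have at least two elements, and let $d_S$ be the difference between the two smallest. The arc misses all the $\phi_i$ with probability at least $7/12$. With probability $d_S/(12J)$, its right endpoint falls between the first two points of $S$, and it then contains exactly one point of $S$. The factor by which a layer multiplies $\prod_{i\in S}\chi_i$ thus takes each value $\pm1$ with probability at least $p_0d_S/(12J)$. Fix any history before a layer $\ell$, and continue it under $Q$. By independence of the layers,
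\begin{align}
\Bigl|\Ex_Q\prod_{i\in S}\chi_i^{(\ell+t)}\Bigr|\le\Bigl(1-\frac{p_0d_S}{6J}\Bigr)^t,\qquad t\ge0. \label{mix}
\end{align}
Choose $K_1$ so that the right-hand side is at most $J^{-4}/4$ whenever $t\ge w/2$.

\emph{Separation in one window.} Consider the $w$ layers starting at $\ell$, and put
\[
D_t=\frac M2\bigl(r_1^{(\ell+t)}-r_1'^{(\ell+t)}\bigr),\qquad Z=\sum_{t=w/2}^{w-1}|D_t|^2.
\]
By \eqref{signs}, $D_t$ is a combination of $h$ of the signs with coefficients of modulus one. For $t\ge w/2$, expanding the powers and using \eqref{mix} gives
\[
\Ex_Q|D_t|^2\ge h-\tfrac14\ge\tfrac34h,\qquad\Ex_Q|D_t|^4\le3h^2+\tfrac14\le4h^2.
\]
Hence $\Ex_QZ\ge3wh/8$ and $\Ex_QZ^2\le w^2h^2$. The Paley--Zygmund inequality yields
\begin{align}
Q\bigl(Z\ge3wh/16\bigr)\ge\frac9{256}>\frac1{30}. \label{pz}
\end{align}

\emph{Passing from $Q$ to $G$.} Applying \eqref{mix} to pairs gives
\[
\sum_{t=0}^{w-1}\Ex_Q|r_1^{(\ell+t)}|^2\le\frac1{M^2}\Bigl(wJ+\sum_{i\ne i'}\frac{6J}{p_0|i-i'|}\Bigr)\le\frac{KJ^2\ln J}{M^2}\le\frac K{K_2^2},
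\]
where $K$ does not depend on $K_2$. The same bound holds for $r'_1$. By Lemma \ref{lem:step}(iii) and the chain rule, the relative entropy of $Q$ with respect to $G$ on this window is at most $1/1800$ once $K_2$ is large. By Pinsker's inequality, their total variation distance is at most $1/60$. The event in \eqref{pz} therefore has probability at least $1/60$ under $G$.

On this event, Lemma \ref{lem:step}(i) bounds the product of the $\rho_{\ell+t}$ over the window by $e^{-x}$, where $x=3c_0wh/(4M^2)$. Increasing $K_2$ if necessary ensures $x\le1$. Thus, for every history before the window,
\[
\Ex_G\prod_{t=0}^{w-1}\rho_{\ell+t}\le1-\frac{1-e^{-x}}{60}\le e^{-x/120}.
\]
If the constant in the hypothesis $cL\ge J^2\ln J$ is small enough, then $L\ge w$. There are then at least $L/(2w)$ disjoint windows. Conditioning on them successively in \eqref{chain} gives $\rho(X_v,X_{v'})\le\exp(-cLh/M^2)$. Since $M^2\le KJ^2\ln J$, this proves (a).

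\subsection*{Case (b)}
Here $\theta=\pi/q$, so a layer changes each angle $\phi$ by $0$ or $\pm\omega$, where $\omega=2\pi/q$. Let class 2 consist of $J$ copies of one fixed point. Let class 1 of $X_v$ have the angles
\[
\phi_i=\frac\pi{qJ}\Bigl(i-1+\frac{1+v_i}4\Bigr),\qquad1\le i\le J.
\]
Given common earlier parameters, let $\nu_\ell$ be the difference of the empirical class-1 angle distributions of $X_v$ and $X_{v'}$ at layer $\ell$. For each integer $f\ge1$, the coefficient
\[
b_f=\int e^{2\im qf\phi}\,\mathrm d\nu_\ell(\phi)
\]
does not depend on $\ell$, because its integrand has period $\omega$.

Push $\nu_1$ forward by $\phi\mapsto2q\phi$, and let $F$ be the distribution function of the resulting signed measure on $[0,2\pi)$. It equals $\pm1/J$ on $h$ intervals of length $\pi/J$ and vanishes elsewhere. Its mean square is $h/(2J^3)$. Since it vanishes on at least half of the circle, its variance is at least $h/(4J^3)$. Parseval's identity gives
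\begin{align}
\sum_{f\ge1}\frac{|b_f|^2}{2\pi^2f^2}\ge\frac h{4J^3}. \label{pars}
\end{align}

Suppose that layer $\ell$ has $A_1>0$ and $\psi_1=\psi$. By Lemma \ref{lem:update}(i), for almost every $\psi$ the difference of the next class-1 means is
\[
D(\psi)=\int e^{\im\phi}\bigl(\cos\omega+\im\sin\omega\,\sgn\sin(\psi-\phi)\bigr)\,\mathrm d\nu_\ell(\phi).
\]
The Fourier coefficient of $\sgn\sin$ at an odd frequency $a$ is $2/(\im\pi a)$. The coefficient of $D$ at $a=1-2qf$ is therefore $2b_f\sin\omega/(\pi a)$. As $q\ge3$, we have $\sin\omega\ne0$. Bessel's inequality and \eqref{pars} now give
\[
\frac1{2\pi}\int_0^{2\pi}|D(\psi)|^2\,\mathrm d\psi\ge\frac{ch}{J^3}.
\]
By Lemmas \ref{lem:update} and \ref{lem:step}(ii), the conditional law of $\psi_1$ under $G$, restricted to $\mathcal O$, dominates a constant multiple of the uniform law. Lemma \ref{lem:step}(i) then yields
\[
\Ex_G\bigl[\rho_{\ell+1}\mid\Theta^{(1)},\dots,\Theta^{(\ell-1)}\bigr]\le1-\frac{ch}{J^3}.
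\]
The factors $\rho_1,\dots,\rho_\ell$ are functions of this history. Applying the bound in \eqref{chain} for $\ell=L-1,\dots,1$ gives $\rho(X_v,X_{v'})\le\exp(-c(L-1)h/J^3)$, which proves (b).\qed

\footnotesize
\begin{thebibliography}{99}
\bibitem{chan} K. H. R. Chan, Y. Yu, C. You, H. Qi, J. Wright, Y. Ma, ReduNet: A white-box deep network from the principle of maximizing rate reduction, J. Mach. Learn. Res. 23 (2022).
\bibitem{yu} Y. Yu, K. H. R. Chan, C. You, C. Song, Y. Ma, Learning diverse and discriminative representations via the principle of maximal coding rate reduction, in: NeurIPS, 2020.
\bibitem{wang24} P. Wang, H. Liu, D. Pai, Y. Yu, Z. Zhu, Q. Qu, Y. Ma, A global geometric analysis of maximal coding rate reduction, in: ICML, 2024.
\bibitem{wang26} P. Wang, P. Chen, H. Liu, R. Jiang, A local geometric analysis of maximal coding rate reduction via error bounds, arXiv:2610.05072, 2026.
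\bibitem{ar} Z. Huang, Q. Yan, B. Dai, X. Tang, A simple but accurate approximation for multivariate Gaussian rate-distortion function and its application in maximal coding rate reduction, arXiv:2506.18613, 2025.
\bibitem{la} Z. Huang, Q. Yan, B. Dai, X. Tang, Lightweight adaptive ReduNet via hyperspherical manifold learning, arXiv:2608.20668, 2026.
\bibitem{wu} Z. Wu, C. Baek, C. You, Y. Ma, Incremental learning via rate reduction, in: CVPR, 2021.
\bibitem{pisier} G. Pisier, Remarques sur un r\'esultat non publi\'e de B. Maurey, S\'eminaire d'Analyse Fonctionnelle, \'Ecole Polytechnique, 1980--1981.
\bibitem{negrea} J. Negrea, M. Haghifam, G. K. Dziugaite, A. Khisti, D. M. Roy, Information-theoretic generalization bounds for SGLD via data-dependent estimates, in: NeurIPS, 2019.
\bibitem{harsha} P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan, The communication complexity of correlation, IEEE Trans. Inf. Theory 56 (2010).
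\bibitem{li} C. T. Li, A. El Gamal, Strong functional representation lemma and applications to coding theorems, IEEE Trans. Inf. Theory 64 (2018).
\bibitem{barak} B. Barak, M. Braverman, X. Chen, A. Rao, How to compress interactive communication, SIAM J. Comput. 42 (2013).
\bibitem{havasi} M. Havasi, R. Peharz, J. M. Hern\'andez-Lobato, Minimal random code learning: Getting bits back from compressed model parameters, in: ICLR, 2019.
\bibitem{gallager} R. G. Gallager, Information Theory and Reliable Communication, Wiley, 1968.
\bibitem{davidson} K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. 1, North-Holland, 2001.
\end{thebibliography}

\end{document}
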